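# Causal Discovery in Linear Latent Variable Models Subject to Unknown Signal-Dependent Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2022) showed that a linear causal model observed with additive, independent measurement errors is identifiable up to its direct ordered grouping (DOG) equivalence class, provided that the model is faithful and its mixing matrix can be recovered. We remove the requirement that the errors be additive and independent of the signal. Each variable is recorded once, through an unknown channel whose conditional moments are polynomials. This covers multiplicative noise, dropout, count sampling and their compositions. We prove that the DOG class remains identifiable, up to the units of the unobserved variables. The result holds for every graph, all continuous non-Gaussian noise laws with finite moments, and almost all coefficients. Under an explicit condition on skewed noise, only two conditional moments need to be polynomial, and the mixing matrix can be computed in polynomial time from moments of order five. For generic noise cumulants, we also identify the mixing matrix in the presence of latent confounders and cycles.

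## 1 Introduction

Non-Gaussian noise makes a fully observed linear acyclic model identifiable (Shimizu et al., 2006). When the variables are measured with error, an ordered grouping of them can still be learned (Zhang et al., 2018; Dai et al., 2022). Yang et al. (2022) determined the exact extent of identifiability for this model, the linear structural equation model with measurement error (SEM-ME). Under a two-part faithfulness assumption, it is the DOG equivalence class. Yang et al. (2024) added latent confounders. Dai et al. (2026), going beyond Adams et al. (2021), characterized equivalence for arbitrary latent structures and cycles. In all of these works, a measurement is the true value plus an independent error. The data are then a linear mixture of independent variables, and the uniqueness theory of independent component analysis (ICA) applies (Eriksson and Koivunen, 2004).

Many instruments do not behave this way. Sequencing produces counts and false zeros, and sensor noise often grows with the signal. Existing treatments use extra information. Saeed et al. (2020) need a known map from observed moments to latent moments. Podosinnikova et al. (2015) assume a Poisson channel. Zhang and Li (2026) use interventions. Hu and Schennach (2008) allow general errors, but need three conditionally independent views of the latent variable.

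We consider observational data, one measurement per variable, and unknown channels that may differ between variables. Our first contribution is to prove that the mixing matrix of a SEM-ME is still identifiable (Theorem 1). Hence so is its DOG class (Theorem 3). The recoverability of the mixing matrix, called *separability* and assumed by Yang et al., thus becomes a conclusion, in a setting where the data are no longer a linear mixture. Our second contribution is a separability result for general connected mixing matrices, including overcomplete ones (Theorem 2). It covers latent confounders and cycles (Corollary 1).

The larger class of errors has a price. We need finite moments, and we must exclude some coincidences among the noise terms. Example 1 shows that non-Gaussianity alone is no longer sufficient. Example 2 shows that restricting only the conditional mean of a channel is not sufficient either.

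## 2 Model description

### 2.1 Linear SEM-ME with unknown channels

**Definition 1 (Channel of order $d$).** A conditional law of $U$ given $V$ is a *channel of order $d\le\infty$* if, for every integer $0\le s\le d$, the moment $E[U^s\mid V]$ is a polynomial in $V$ of degree exactly $s$.

The polynomials are unknown. The following channels have infinite order:

- additive error, $U=V+E$, with $E$ independent of $V$;
- multiplicative error, $U=BV+E$, with $(B,E)$ independent of $V$ and $B\ge0$ not identically zero (this includes dropout);
- Poisson sampling, or negative binomial sampling with fixed dispersion, with mean proportional to $V\ge 0$;
- compositions of these.

A channel of order two has an affine mean and an at most quadratic variance. Its higher conditional moments are unrestricted.

**Definition 2 (Linear SEM-ME with unknown channels).** The underlying variables satisfy
$$V_i=\sum_{V_j\in Pa(V_i)}c_{ij}V_j+N_i,\qquad i\in[p],$$
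on an acyclic graph, with independent noise terms. They are divided into known sets $\mathcal Y$ and $\mathcal Z$. For $V_i\in\mathcal Y$ we record $U_i=V_i$. For $V_i\in\mathcal Z$ we record the output $U_i$ of a channel. Given all the underlying variables, the $U_i$ are independent, and the law of $U_i$ depends only on $V_i$.

As in Yang et al. (2022), a childless variable in $\mathcal Z$ is a *u-leaf*, and every other variable is a *nu-leaf*. Let $\mathbf C=(c_{ij})$. The *mixing matrix* $W$ consists of the columns of $(I-\mathbf C)^{-1}$ that belong to nu-leaves. Let $J_i$ be the support of row $i$.

The means of the noise terms and the noise terms of u-leaves can be absorbed into the channels. Let $N$ be the centered vector of the remaining noise terms. Then the $U_i$ are independent given $N$, and
$$E[U_i^s\mid N]=P_{i,s}\big((WN)_i\big),\qquad \deg P_{i,s}=s,\quad s\le d. \tag{1}$$
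A channel can also absorb a change of units. The rows of $W$ in $\mathcal Z$ can therefore be identified at best up to scale.

### 2.2 Assumptions

**Assumption 1 (Conventional faithfulness).** Every variable has a nonzero total effect on each of its descendants.

We use one of the next two assumptions in place of separability. Write $\kappa_s$ for the cumulant of order $s$.

**Assumption 2 (Distinct cumulant sequences).** The noise terms and measurements have all moments, and:

(a) the noise of each nu-leaf root takes infinitely many values;

(b) for each $i$, no nontrivial linear combination of the sequences $(\kappa_s(W_{ij}N_j))_{s\ge2}$, $j\in J_i$, vanishes for all large $s$.

**Assumption 3 (Skewed noise).** The noise terms and measurements have five moments, and:

(a) each nu-leaf noise has $\kappa_3\neq0$, and the noise of each nu-leaf root has
$$\mu:=\kappa_2^2\kappa_5-4\kappa_2\kappa_3\kappa_4+3\kappa_3^3\neq0;$$

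(b) if $|J_i|\ge2$, the numbers $W_{ij}\kappa_3(N_j)/\kappa_2(N_j)$, $j\in J_i$, are not all equal.

Like faithfulness, part (b) of each assumption excludes only a null set of coefficients.

**Proposition 1.** *Fix a graph and any nondegenerate non-Gaussian noise laws with all moments. Then Assumption 2(b) holds for Lebesgue-almost all coefficients. The same is true of Assumption 3(b) for any noise laws with nonzero third cumulants.*

## 3 Separability under unknown channels

Proofs not given in the text are in the Appendix.

### 3.1 The mixing matrix of a SEM-ME

**Theorem 1.** *Consider either of the following classes of SEM-MEs satisfying Assumption 1:*

*(i) those with channels of infinite order that satisfy Assumption 2;*

*(ii) those with channels of order two that satisfy Assumption 3.*

*Within each class, the law of $U$ determines $W$ up to permutation and scaling of the columns and scaling of the rows in $\mathcal Z$. In class (ii), $W$ can be computed with $O(p^4)$ arithmetic operations from moments of order at most five, each involving at most three variables.*

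**Example 1 (Non-Gaussianity is not enough).** Let $G_1,G_2$ be independent standard exponential variables. Consider the chain $Z_1\to Z_2\to Z_3$ given by $Z_1=G_1$ and $Z_2=Z_3=G_1+G_2$, with additive errors $E_i$. The ratio $B=G_1/(G_1+G_2)$ is uniform and independent of $G_1+G_2$ (see Lukacs, 1955). So the same data arise from the fork $Z_2\leftarrow Z_1\to Z_3$ with $Z_1=Z_2=Z_3=G_1+G_2$ and $U_1=BZ_1+E_1$. Both models have channels of infinite order, but their mixing matrices have different numbers of columns. The chain violates Assumption 2(b).

**Example 2 (Order one is not enough).** Let $G_1,G_2$ be independent with density $\frac29(x+2)$ on $[-2,1]$. They are centered, their cumulants of orders two to five are $\frac12,-\frac15,-\frac3{20},\frac37$, and $\mu=81/3500$. The chain $Z_1=5G_1$, $Z_2=Z_3=G_1+2G_2$ satisfies Assumptions 1–3. Let $U_i\in\{-10,10\}$ have conditional mean $Z_i$. These three binary variables have equal means and equal covariances, so they are exchangeable. Every relabeling of the chain therefore gives the same law, and even the root is unidentifiable.

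### 3.2 General mixing matrices

Now let $W$ be any $p\times m$ matrix, and let $N$ have independent centered entries. We call $U$ a *mixture of order $R$* if the $U_i$ are independent given $N$, moments of order $R$ are finite, and (1) holds for $s\le R$.

A matrix is *reduced* if every column has at least two nonzero entries and no two columns are proportional. Any mixture can be put in this form by merging noise terms or absorbing them into channels. The *components* of a matrix are those of the graph joining two rows when some column is nonzero in both.

**Theorem 2.** *Let $W$ be a reduced connected $p\times m$ matrix with $p\ge3$, and let $M\ge m$. There are an integer $R=R(p,M)=O(p^2M^2(p+M))$ and a nonzero polynomial $\Delta$ in the cumulants $\kappa_s(N_j)$, $2\le s\le R$, depending only on $W$ and $M$, with the following property.*

*Take a mixture of order $R$ with matrix $W$ and $\Delta\ne0$. Take any mixture of order $R$ whose matrix $W'$ is reduced and has at most $M$ columns. If their moments agree up to order $R$, then there is an invertible diagonal matrix $D$ such that every column of $DW$ is a multiple of a column of $W'$. Moreover, $D_{ii}=1$ for every row recorded exactly in both mixtures.*

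Nothing is assumed about the cumulants of the second mixture. Thus, up to scaling and column permutation, $W$ is the unique explanation of the data with the fewest columns. The entries of $W$ and the channels need not be generic.

To apply the theorem, consider a linear system $V=\mathbf CV+N$ with $I-\mathbf C$ invertible, possibly cyclic. Suppose $p$ variables are recorded as in Definition 2 and the others are hidden. Take the recorded rows of $(I-\mathbf C)^{-1}$. Delete the zero columns and the columns whose only nonzero entry lies in a row of $\mathcal Z$. Call the result $W^*$.

**Corollary 1.** *Consider the systems in which $W^*$ has at most $M$ columns, no two of them proportional, and no component consisting of exactly two rows, both in $\mathcal Z$. Suppose the channels have order $R(2p,M)$, and the noise cumulants up to that order avoid a certain proper algebraic set depending on $W^*$. Within this class, the law of $U$ determines $W^*$ up to permutation and scaling of the columns and scaling of the rows in $\mathcal Z$.*

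*Proof.* Duplicate each row in $\mathcal Y$, together with its recorded value. This gives a mixture with a reduced matrix. For generic noise variances, two measurements are correlated exactly when their rows share a column, so the components are identified. A component with fewer than three rows is either a zero row or an exact row and its copy, and is determined. On each other component, apply Theorem 2 in both directions. The column counts agree, so the containment is an equality. ∎

For acyclic systems whose hidden variables are roots, $W^*$ is the matrix on which the identifiability results of Yang et al. (2024) are based.

## 4 Identifiability of models

### 4.1 Faithfulness assumption

We restate the second part of the faithfulness assumption of Yang et al. (2022). Write $An(V_j)$ for the set of strict ancestors of $V_j$. A *possible parent* of $V_j$ is an ancestor of $V_j$, or another u-leaf all of whose parents are ancestors of $V_j$.

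**Assumption 4.** For each $V_i$, consider the triple $(V_j,J,P)=(V_i,An(V_i),Pa(V_i))$. If $V_i$ is a u-leaf, consider also, for each parent $V_j$, the triple with
$$J=An(V_i)\setminus\{V_j\},\qquad P=(Pa(V_i)\cup Pa(V_j))\setminus\{V_j\}.$$
For any such triple, suppose that on the columns $J$, row $i$ of $W$ is a linear combination of the rows of $k\le|P|$ possible parents of $V_j$. Then $k=|P|$, and each u-leaf among them has all its parents in $P$.

### 4.2 Identifiability up to equivalence classes

**Definition 3 (DOG; Yang et al., 2022).** Each nu-leaf starts its own group. A u-leaf $Z_l$ joins the group of a parent $V_i$ if $Pa(Z_l)\setminus\{V_i\}\subseteq Pa(V_i)$, and $Pa(Z_l)\subseteq Pa(V_k)$ for every other child $V_k$ of $V_i$. If no parent qualifies, $Z_l$ forms its own group. Two models are *DOG equivalent* if they have the same groups and the same mixing matrix up to permutation and scaling of the columns.

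Theorem 3 of Yang et al. (2022) shows that two SEM-MEs satisfying Assumptions 1 and 4 are DOG equivalent whenever their mixing matrices agree up to permutation and scaling of the columns. This statement involves only graphs and coefficients, so it can be combined with Theorem 1.

**Theorem 3.** *Within either class of Theorem 1, and under Assumption 4, a linear SEM-ME with unknown channels is identifiable up to DOG equivalence and the units of the variables in $\mathcal Z$. No finer identification of the graph and coefficients is possible.*

*Proof.* Suppose two such models give the same law. By Theorem 1, we can rescale the variables in $\mathcal Z$ of one model so that the mixing matrices agree up to permutation and scaling of the columns. Rescaling preserves the graph and Assumptions 1 and 4. The quoted theorem then gives DOG equivalence.

Conversely, any model whose mixing matrix agrees with $W$ in this sense reproduces the law of $U$. It suffices to permute and rescale the noise terms, and to absorb the units and the u-leaf noise into the channels. ∎

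### 4.3 Recovery algorithm

In class (ii), the proof of Theorem 1 gives the following procedure.

1. Find the rows that contain a single noise term by a rank test. Their covariances give the root columns.
2. Use these rows as instruments to construct polynomial corrections of the other measurements.
3. Solve a $3\times3$ linear system for each root, and subtract its contribution from the corrected third cumulants.
4. Extract the other columns one at a time from slices of rank one.

This replaces the overcomplete ICA stage of Yang et al. (2022). Their subsequent search for the sparsest model can be run unchanged. The bound $O(p^4)$ does not include that search.

## 5 Conclusion and Discussion

The DOG class of a linear SEM-ME is identifiable under a broad family of unknown signal-dependent errors. For generic noise, so is the mixing matrix of a system with confounders or cycles.

Our results concern population distributions, and we give no finite-sample guarantees. We have not optimized the order $R$ in Theorem 2, and its proof does not give an efficient algorithm. It remains open whether an unbiased channel satisfying a completeness condition, which would exclude Example 2, can replace a channel of order two.

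## References

- J. Adams, N. Hansen, K. Zhang (2021). Identification of partially observed linear causal models: graphical conditions for the non-Gaussian and heterogeneous cases. *NeurIPS*.
- S. Bonhomme, J.-M. Robin (2009). Consistent noisy independent component analysis. *J. Econometrics* 149.
- H. Dai, I. Albrecht, P. Spirtes, K. Zhang (2026). Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models. arXiv:2603.04780.
- H. Dai, P. Spirtes, K. Zhang (2022). Independence testing-based approach to causal discovery under measurement error and linear non-Gaussian models. *NeurIPS*.
- L. van den Dries (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- J. Eriksson, V. Koivunen (2004). Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Process. Lett.* 11.
- Y. Hu, S. Schennach (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76.
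- E. Lukacs (1955). A characterization of the gamma distribution. *Ann. Math. Statist.* 26.
- J. Marcinkiewicz (1939). Sur une propriété de la loi de Gauss. *Math. Z.* 44.
- A. Podosinnikova, F. Bach, S. Lacoste-Julien (2015). Rethinking LDA: moment matching for discrete ICA. *NeurIPS*.
- B. Saeed, A. Belyaeva, Y. Wang, C. Uhler (2020). Anchored causal inference in the presence of measurement error. *UAI*.
- D. Schkoda, E. Robeva, M. Drton (2024). Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907.
- S. Shimizu, P. Hoyer, A. Hyvärinen, A. Kerminen (2006). A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7.
- Y. Yang, A. Ghassami, M. Nafea, N. Kiyavash, K. Zhang, I. Shpitser (2022). Causal discovery in linear latent variable models subject to measurement error. *NeurIPS*. arXiv:2211.03984.
- Y. Yang, M. Nafea, N. Kiyavash, K. Zhang, A. Ghassami (2024). Causal discovery in linear models with unobserved variables and measurement error. arXiv:2407.19426.
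- K. Zhang, M. Gong, J. Ramsey, K. Batmanghelich, P. Spirtes, C. Glymour (2018). Causal discovery with linear non-Gaussian models under measurement error: structural identifiability results. *UAI*.
- Y. Zhang, H. Li (2026). Causal network discovery from interventional count data with latent linear DAGs. arXiv:2603.25838.

## Appendix A. Proof of Proposition 1

A law whose cumulants exist and vanish from some order on is Gaussian or degenerate (Marcinkiewicz, 1939). Fix $i$ with $J_i\neq\emptyset$, and fix $s_0\ge2$. We can therefore choose distinct orders $s_j\ge s_0$, $j\in J_i$, with $\kappa_{s_j}(N_j)\ne0$. The polynomial
$$\det\big(x_j^{s_k}\kappa_{s_k}(N_j)\big)_{k,j\in J_i}$$
is homogeneous in $x$. It is nonzero because different permutations contribute different monomials, and the diagonal term is nonzero.

Keep only the edges of a tree that spans the ancestors of $V_i$ and is directed toward $V_i$. The total effects of these ancestors on $V_i$ can then take arbitrary nonzero values, while $W_{ii}=1$ if $i\in J_i$. By homogeneity, substituting $x_j=W_{ij}$ gives a nonzero polynomial in the coefficients. Assumption 2(b) holds outside the union of these zero sets over $i$ and $s_0$, which is a null set.

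The same tree shows that the equalities excluded by Assumption 3(b) define a proper algebraic set. ∎

## Appendix B. Proofs of the main results

### B.1 Proof of Theorem 1

Step 1 below is a moment version of the transformed independent noise test of Dai et al. (2022). Step 2 uses one measurement as an instrument and another as a multiplier, as Hu and Schennach (2008) do, although our measurements remain dependent given the root. Mixed cumulants are a standard tool in noisy ICA (Bonhomme and Robin, 2009), and ranks of cumulant matrices are used to count sources by Schkoda et al. (2024).

Give each variable in $\mathcal Y$ an exactly recorded copy, treated as a noiseless child. This only repeats rows of $W$. The columns are now indexed exactly by the variables that have children.

Put $\bar U_i=U_i-EU_i$ and $\xi_i=E[\bar U_i\mid N]$. Then $\xi=AN$, where $A$ is $W$ with its rows in $\mathcal Z$ rescaled. Assumptions 2 and 3 are unaffected by this rescaling, and it suffices to identify $A$. Let $d=\infty$ in class (i) and $d=2$ in class (ii). All power series are formal. In class (ii) they are truncated to the moments used.

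**Lemma 1.** *The columns $J_i$ of $A$ remain linearly independent when row $i$ is deleted.*

*Proof.* By Assumption 1, $J_i$ consists of the ancestors of $V_i$, together with $i$ if $V_i$ has a child. The ancestor rows form an invertible triangular matrix on the ancestor columns. If $i\in J_i$, these rows vanish in column $i$, while the row of a child of $V_i$ does not. ∎

**Step 1: the root columns.** For $1\le s\le d$, consider the observable vectors $(\operatorname{Cov}(U_i^s,U_k))_{k\ne i}$. We have
$$E[\xi_ke^{t\xi_i}]=E[e^{t\xi_i}]\sum_{s\ge1}\frac{t^s}{s!}\sum_{j\in J_i}A_{kj}A_{ij}^s\kappa_{s+1}(N_j).$$
By this identity and (1), the observable vectors are an invertible triangular transformation of the vectors $\big(\sum_jA_{kj}A_{ij}^s\kappa_{s+1}(N_j)\big)_{k\neq i}$. By Lemma 1, their rank equals that of the matrix
$$\big(\kappa_{s+1}(A_{ij}N_j)\big)_{1\le s\le d,\ j\in J_i}.$$
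Under Assumption 2(b) or 3(b), this rank is one exactly when $|J_i|=1$. Call such a row *pure*.

The single column of a pure row belongs to a root, and every root column has a pure row. Two pure rows share their column exactly when their measurements are correlated. For each root column $j$, call its first pure row $r$ its *representative*. For $i\ne r$,
$$\operatorname{Cov}(U_r,U_i)=A_{rj}\kappa_2(N_j)A_{ij}.$$
This also holds for $i=r$ if row $r$ is recorded exactly. Otherwise, using $\operatorname{Var}(U_r)$ as the $r$th entry only rescales row $r$, which has no other nonzero entry. The root columns are therefore identified.

Let $\mathcal C$ be the set of rows, other than representatives, that meet a root column with at least three nonzero entries. *Every non-root column is supported in $\mathcal C$.* Indeed, a row meeting a non-root column $j$ also meets the column of a root ancestor of $V_j$, so the row is not pure. That root column is nonzero at the root, at $V_j$, and at a child of $V_j$.

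**Step 2: correcting the channels.** Let $i\in\mathcal C$. Choose a root column $j$ meeting $i$, its representative $r$, and a third row $k$ meeting it. The number
$$c=\operatorname{Cov}(U_r,U_i)/\operatorname{Cov}(U_r,U_k)=A_{ij}/A_{kj}$$
is observable. Put $h_0=1$. For $s<d$, define a polynomial $h_{s+1}$ of degree at most $s+1$ by the observable linear equations
$$E\Big[\big(h_{s+1}(U_i)-c\,h_s(U_i)\bar U_k\big)U_r^{\,l}\Big]=0,\qquad l=0,\dots,s+1. \tag{2}$$

**Lemma 2.** *These equations have unique solutions. There is a deterministic series $G$ with $G(0)=0$ such that, up to degree $d$,*
$$\sum_sE[h_s(U_i)\mid N]\frac{t^s}{s!}=e^{t\xi_i+G(t)}.$$

*Proof.* Write $\xi_i=A_{ij}N_j+\eta$ and $c\xi_k=A_{ij}N_j+\zeta$, where $(\eta,\zeta)$ is independent of $N_j$. Define $G$ and polynomials $H_s$ by $G(0)=0$ and
$$G'(t)=\frac{E[(\zeta-\eta)e^{t\eta}]}{E[e^{t\eta}]},\qquad e^{tx+G(t)}=\sum_sH_s(x)\frac{t^s}{s!}.$$
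The $H_s$ form an Appell sequence, so $H_s$ is monic of degree $s$. We have
$$(\partial_t-c\xi_k)\,e^{t\xi_i+G(t)}=\big(\eta-\zeta+G'(t)\big)e^{t\eta}\;e^{tA_{ij}N_j+G(t)},$$
and the right side has conditional mean zero given $N_j$. Hence
$$E[H_{s+1}(\xi_i)-c\xi_kH_s(\xi_i)\mid N_j]=0.$$
By (1), there are polynomials $h_s$ of degree $s$ with $E[h_s(U_i)\mid N]=H_s(\xi_i)$. They satisfy (2), because $U_i,U_k,U_r$ are conditionally independent and $E[U_r^l\mid N]$ depends only on $N_j$.

For uniqueness, let $h\neq0$ be the difference of two solutions at stage $s+1$. Then $E[h(U_i)\mid N_j]$ is a nonzero polynomial in $N_j$ of the same degree as $h$. By (1) and (2), it is orthogonal to all polynomials in $N_j$ of degree at most $s+1$, so it vanishes almost surely. This is impossible if $N_j$ takes at least $s+2$ values.

In class (i), that is Assumption 2(a). In class (ii), three values suffice, and they are guaranteed because two-point laws have $\mu=0$. To check this, note that a Bernoulli law with variance $v$ has cumulants $v,\ vb,\ v(1-6v),\ vb(1-12v)$, where $b^2=1-4v$. ∎

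Write $h_{i,s}$ and $G_i$ for the objects attached to row $i$. Let $r$ be any representative, let $g$ be a polynomial of degree at most two, and put $\gamma=E[g(U_r)\mid N]$. Conditional independence gives
$$E\Big[g(U_r)\prod_{i\in\mathcal C}\sum_sh_{i,s}(U_i)\frac{t_i^s}{s!}\Big]=E\big[\gamma\, e^{t\cdot\xi_{\mathcal C}}\big]\exp\sum_{i\in\mathcal C}G_i(t_i). \tag{3}$$
The logarithm of (3) with $g=1$ identifies the *mixed* cumulants of $\xi_{\mathcal C}$, those whose indices are not all equal. Dividing (3) by its value for $g=1$ identifies the joint cumulants $\kappa(\gamma,\xi_{i_1},\dots,\xi_{i_s})$ with indices in $\mathcal C$. In both statements, each index may occur up to $d$ times.

**Step 3: the other columns in class (i).** Restrict the columns of $A$ to $\mathcal C$, and keep those with at least two nonzero entries. This includes all non-root columns. Group them by direction $v$, normalized so that its first nonzero entry, in position $i=i(v)$, is one. Put
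$$\theta_s(v)=\sum_{j\text{ with direction }v}\kappa_s(A_{ij}N_j).$$
The mixed cumulants determine $\sum_v\theta_s(v)(v\cdot t)^s$ modulo the powers $t_i^s$.

The $s$th powers of $q$ pairwise non-proportional linear forms are linearly independent when $s\ge q-1$, since a product of $q-1$ directional derivatives isolates any one of them. Thus two models with the same law have the same $\theta_s(v)$ for all large $s$, where $\theta_s(v)=0$ for an absent direction. By Assumption 2(b), $\theta(v)$ is not eventually zero for a direction that is present. So both models have the same directions.

The non-root columns are linearly independent and supported in $\mathcal C$, so each direction contains at most one of them. The root columns in direction $v$ are known from Step 1. For such a column $j$, with representative $r$, Step 2 identifies the sequence
$$\kappa(\xi_r,\underbrace{\xi_i,\dots,\xi_i}_{s-1})=\frac{A_{rj}}{A_{ij}}\,\kappa_s(A_{ij}N_j).$$
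By Assumption 2(b) at row $i$, the sequence $\theta(v)$ eventually equals a linear combination of these sequences exactly when no non-root column has direction $v$. This identifies the non-root columns.

**Step 4: removing the roots in class (ii).** A root column with only two nonzero entries contributes nothing to the mixed cumulants of $\xi_{\mathcal C}$. For any other root column $j$, take $r,i,k,c$ as in Step 2. Both $i$ and $k$ lie in $\mathcal C$. Put $a=A_{ij}/A_{rj}$ and $n_s=\kappa_s(\xi_r)$, and write
$$\gamma=E[U_r^2\mid N]=\alpha\xi_r^2+\beta\xi_r+\text{const},\qquad\alpha\ne0.$$

Each entry of the list $(\xi_i,\xi_i,c\xi_k,c\xi_k)$ is $a\xi_r$ plus a combination of the other noise terms. The joint cumulant of $\xi_r$ with the first $s-1$ entries is therefore $\nu_s=a^{s-1}n_s$, for $2\le s\le5$. Let $y_s$ be the joint cumulant of $\gamma$ with the first $s$ entries, for $s\le3$. Step 2 identifies all these numbers.

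The joint cumulants of $\xi_r^2$ with one, two and three copies of $\xi_r$ are $n_3$, $n_4+2n_2^2$ and $n_5+6n_2n_3$. Hence
$$\begin{pmatrix}y_1\\y_2\\y_3\end{pmatrix}=\begin{pmatrix}\nu_2&\nu_3&0\\\nu_3&\nu_4&2\nu_2^2\\\nu_4&\nu_5&6\nu_2\nu_3\end{pmatrix}\begin{pmatrix}\beta\\\alpha/a\\\alpha\end{pmatrix}.$$
The determinant is $-2\nu_2a^6\mu(\xi_r)\ne0$. We obtain $a$, and with it $\kappa_3(A_{ij}N_j)=a\nu_3$. The direction of the column on $\mathcal C$ is known, so we can subtract its contribution from every mixed third cumulant of $\xi_{\mathcal C}$.

**Step 5: the other columns in class (ii).** We now know
$$T_{xyz}=\sum_{j\in J}A_{xj}A_{yj}A_{zj}\kappa_3(N_j)$$
for $x,y,z\in\mathcal C$ not all equal, where $J$ is the set of non-root columns. These columns vanish outside $\mathcal C$. By Lemma 1 and Assumption 3(a), the slice $(T_{xyz})_{y,z\ne x}$ has rank $|J\cap J_x|$.

If $J\neq\emptyset$, some slice has rank one: take for $x$ the causally first member of $J$. Given any slice $x$ of rank one, choose $y\ne x$ with $T_{xyy}\ne0$. Then $v=(T_{xyz})_{z\in\mathcal C}$ is a nonzero multiple of the column in $J\cap J_x$, and that column contributes $v^{\otimes3}/(v_xv_y)$ to $T$. Subtract this contribution, remove the column from $J$, and repeat until no slice has rank one.

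There are at most $p$ columns, each costing $O(p^3)$ operations. Every moment used has order at most five and involves at most three variables. ∎

### B.2 Proof of Theorem 2

The idea is to perturb a single cumulant of high order. Such a perturbation leaves the relevant channel polynomials unchanged, and the response of the second mixture reveals a column of $W$. Set
$$K=pM+702p+12M^2,\qquad R=2p\big(10M+2p(2M+1)K\big).$$
Write $w_j$ and $w'_l$ for the columns of $W$ and $W'$. We use multi-index notation.

**Step 1: reduction to a smooth family.** Any real array $\kappa=(\kappa_{s,j})_{2\le s\le R,\,j\le m}$ defines, through the moment–cumulant formulas, a linear functional $L$ on polynomials in $N$ of degree at most $R$. It treats the $N_j$ as independent and centered. Put $z=WN$, and define $L'$ and $z'$ in the same way for the second mixture.

Expand each power of $z'_i$ in the polynomials $P'_{i,s}$. Equality of the observed moments then gives
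$$L'(z'^{\,k})=L(Q_k)\quad\text{for }|k|\le R,\qquad Q_k=\prod_iQ_{i,k_i}(z_i), \tag{4}$$
where $Q_{i,0}=1$ and $Q_{i,a}$ has degree exactly $a$. Let $\lambda_{i,a}\ne0$ be its leading coefficient, and put $\Lambda(k)=\prod_i\lambda_{i,k_i}$. Call row $i$ *monic* if $\lambda_{i,a}=1$ for all $a$. Rows recorded exactly in both mixtures are monic.

Call $\kappa$ *bad* if (4) has a solution $(W',\kappa',Q)$, with $W'$ reduced and of at most $M$ columns, for which no $D$ as in the theorem exists with $D_{ii}=1$ on all monic rows. By the Tarski–Seidenberg theorem, the bad set is semialgebraic. If its interior is empty, it lies in the zero set of a nonzero polynomial $\Delta$, and we are done.

Suppose its interior is nonempty. A semialgebraic family of nonempty sets admits a semialgebraic selection, and a semialgebraic map on an open set is $C^1$ on a dense open subset (van den Dries, 1998, Chapters 6 and 7). So on some open set of bad arrays, a witness $(W',\kappa',Q)$ of fixed size is a $C^1$ function of $\kappa$. We will find a point of this set where $D$ exists, which is a contradiction.

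**Step 2: rich and poor rows.** Take the columns of $W$ meeting row $i$ and delete their $i$th entries. Call row $i$ *poor* if these vectors span a line, and *rich* otherwise.

Let $i$ be poor, and let $v$ span that line. For $h\ne i$ we have $z_h=v_hS+\tilde z_h$. Here $S$ is a linear form in the noise terms meeting row $i$, and $\tilde z_h$ involves only the other noise terms. If $v$ is supported on a single row $h$, then $h$ is rich, since otherwise $\{i,h\}$ would be a component. In particular, *no column of $W$ is supported on just two poor rows*.

Define a multi-index $u(b)$ of size $b$ as follows. If $v$ has at least two nonzero entries, split $b$ as evenly as possible between two of them. Otherwise put all of $b$ on the rich row $h$. Averaging over the noise terms not meeting row $i$ turns $Q_{u(b)}$ into a polynomial in $S$ of degree exactly $b$. It turns any polynomial of degree at most $b$ in $(z_h)_{h\ne i}$ into a polynomial in $S$ of degree at most $b$. Consequently:

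**(P)** If $L(f(z_i)Q_{u(c)})=0$ for $c=0,\dots,b$, then $f(z_i)$ is $L$-orthogonal to $1,S,\dots,S^b$, and to all polynomials of degree at most $b$ in the other coordinates.

We fix a base point $\kappa$ in our open set at which the following hold for polynomials $f$ of degree at most $a$.

**(R1)** If $i$ is poor, $a<R/2$, and $f(z_i)$ is orthogonal to $1,S,\dots,S^a$, then $f=0$.

**(R2)** If $i$ is rich, $36<a\le3R/4$, and $f(z_i)$ is orthogonal to all polynomials of degree at most $2\lfloor\sqrt a\rfloor$ in the other coordinates, then $f=0$.

Each condition says that a matrix with entries polynomial in $\kappa$ has full rank. So such a base point exists if each condition holds for at least one array.

For (R1), make one noise term meeting row $i$ Gaussian and all others zero. Then $z_i$ and $S$ are nonzero multiples of it, and the claim follows.

For (R2), take two columns $j_1,j_2$ that meet row $i$ and are linearly independent off that row. Set the other noise terms to zero, and let $q=\lfloor\sqrt a\rfloor+1$. Up to centering, let $W_{ij_1}N_{j_1}$ be uniform on $\{0,\dots,q-1\}$, and let $W_{ij_2}N_{j_2}$ be uniform on $q\cdot\{0,\dots,q-1\}$. Both are linear functions of $(z_h)_{h\neq i}$. The indicator of each joint value is thus a polynomial of degree at most $2(q-1)$ in these coordinates. Hence $f$ vanishes at all $q^2>a$ values of $z_i$, and $f=0$.

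**Step 3: differentiation.** Let $\delta$ denote a directional derivative at the base point, acting on polynomials coefficient by coefficient. Write $\kappa_s=(\kappa_{s,j})_j$. Let $\Theta$ be the space of directions satisfying
$$\delta W'=0,\qquad \delta Q_{i,a}=0\ \ (a\le36),\qquad \delta\kappa'_s=0\ \ (s<12M).$$
It has codimension at most $K$.

Suppose $\delta\in\Theta$ and $\delta\kappa_s=\delta\kappa'_s=0$ for all $s<d$, where $d\le R$. Moments of order below $d$ then have derivative zero. Differentiating (4) gives
$$L(\delta Q_k)=0\qquad(|k|<d), \tag{5}$$
$$\sum_l\delta\kappa'_{d,l}\,w_l'^{\,k}=\Lambda(k)\sum_j\delta\kappa_{d,j}\,w_j^k+L(\delta Q_k)\qquad(|k|=d). \tag{6}$$
Call a multi-index $k$ of size $d$ *safe* if $k_i<d/2$ on poor rows and $k_i\le3d/4$ on rich rows.

**Lemma 3.** *In this situation, $\delta Q_{i,a}=0$ if $a<d/2$, or if $i$ is rich and $a\le3d/4$. In particular, $\delta Q_k=0$ for safe $k$.*

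*Proof.* We use induction on $a$, treating rich rows first at each stage. The claim holds for $a\le36$ by the definition of $\Theta$. Let $a>36$, and put $f=\delta Q_{i,a}$.

Let $i$ be rich. Take any $u$ supported off row $i$ with $|u|\le2\lfloor\sqrt a\rfloor<a/3$. Then $a+|u|<d$, and $\delta Q_u=0$ by induction. So (5) gives $L(fQ_u)=0$. These $Q_u$ span the test polynomials in (R2), so $f=0$.

Let $i$ be poor, and let $b\le a<d/2$. Either all entries of $u(b)$ are less than $a$, or $u(b)$ is supported on a rich row. In both cases $\delta Q_{u(b)}=0$. So (5) gives $L(fQ_{u(b)})=0$, and $f=0$ by (P) and (R1). ∎

**Lemma 4.** *If $\delta\in\Theta$ and $\delta\kappa_s=0$ for all $s\le d$, then $\delta\kappa'_s=0$ for all $s\le d$.*

*Proof.* We use induction on $d$. We may assume that $d\ge12M$, and that (5), (6) and Lemma 3 apply.

Fix a column $w'_l$. Let $F=\sum_uF_ux^u$ be a product of fewer than $M$ linear forms that vanishes on every other column of $W'$ but not on $w'_l$. For $|k|=d-\deg F$, equation (6) gives
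$$\delta\kappa'_{d,l}\;w_l'^{\,k}\,F(w'_l)=\sum_uF_u\,L(\delta Q_{k+u}). \tag{7}$$
It suffices to find $k$, supported within the support of $w'_l$, for which the right side vanishes.

*Case (i): $w'_l$ meets at least three rows.* Split $|k|$ evenly among three of them. Every entry of $k+u$ is at most $d/3+M<d/2$, so $k+u$ is safe.

*Case (ii): $w'_l$ meets two rows, at least one of them rich.* Put $\lceil2|k|/3\rceil$ on a rich one and the rest on the other. That rich entry of $k+u$ is at most $2d/3+M\le3d/4$, and all other entries are below $d/2$. Again $k+u$ is safe.

*Case (iii): $w'_l$ meets two poor rows $i,h$.* By the first two cases, only columns of this third type remain on the left of (6). Let $d/2<a\le d-2$, and put $b=d-a$ and $f=\delta Q_{i,a}$. For $u$ supported off row $i$ with $|u|\le b$, Lemma 3 gives $\delta(Q_{i,a}Q_u)=fQ_u$.

By (5), $L(fQ_{u(c)})=0$ for $c<b$. The multi-index with $a$ in row $i$ and $u(b)$ elsewhere meets three rows or a rich row. The left side of (6) therefore vanishes there, so $L(fQ_{u(b)})=0$ as well. By (P), $L(\delta Q_k)=0$ whenever $|k|=d$ and $d/2<k_i\le d-2$.

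Now take $k_h=2$ and $k_i=d-2-\deg F$ in (7). The $i$th entry of each $k+u$ lies in $(d/2,d-2]$, so the right side vanishes. ∎

**Step 4: free orders.** Let $\Theta_d=\{\delta\in\Theta:\delta\kappa_s=0\text{ for }s<d\}$. Call $d\in[2,R]$ *free* if $\delta\mapsto\delta\kappa_d$ maps $\Theta_d$ onto $\mathbb R^m$. The ranks of these maps sum to $\dim\Theta\ge m(R-1)-K$. Hence at most $K$ orders are not free.

For a free order $d$ and a column $j$, choose $\delta\in\Theta_d$ such that $\delta\kappa_d$ is the $j$th unit vector. By Lemma 4, Lemma 3 and (6),
$$\Lambda(k)w_j^k=\sum_l\delta\kappa'_{d,l}\,w_l'^{\,k}\qquad\text{for all safe $k$ of size }d.$$
Let $F$ be any complex homogeneous polynomial of degree $M$ that vanishes on the columns of $W'$. It follows that
$$\sum_uF_u\,\Lambda(k+u)\,w_j^{k+u}=0 \tag{8}$$
whenever $|k|+M$ is free and all $k+u$ with $|u|=M$ are safe.

Choose an integer $n\in[8M,\,8M+2p(2M+1)K]$ such that all orders in $[tn,\,t(n+2M)]$ are free for $t=3,\dots,2p$. These orders are at most $R$. Such an $n$ exists because each order that is not free excludes at most $2M+1$ values of $n$ for each $t$. Put $n_i=n$ on poor rows and $n_i=2n$ on rich rows.

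Let $\mathcal S$ be the support of $w_j$. By Step 2, $\sum_{i\in\mathcal S}n_i=tn$ with $\max(3,|\mathcal S|)\le t\le2p$. Take
$$k_i=n_i+g_i\ \ (i\in\mathcal S),\qquad k_i=0\ \ (i\notin\mathcal S),\qquad 0\le g_i\le M.$$
Then $d=|k|+M$ is free and $d\ge3n$. The entries of $k+u$ are at most $n+2M<d/2$ on poor rows, and at most $2n+2M\le3d/4$ on rich rows. So (8) applies. Dividing by $w_j^k$ gives
$$\sum_uF_u\,w_j^u\prod_{i\in\mathcal S}\lambda_{i,\,n_i+g_i+u_i}=0\qquad\text{for all }g\in\{0,\dots,M\}^{\mathcal S}. \tag{9}$$

**Step 5: the row scaling.** We extract $D$ from kernels of Hankel matrices, as in Prony's method. Define a linear functional by $\ell_i(x^a)=\lambda_{i,n_i+a}$ for $0\le a\le2M$. On complex polynomials of degree at most $M$, define
$$\mathcal H_if=\big(\ell_i(x^gf)\big)_{0\le g\le M}.$$
With $\circ$ denoting the entrywise product, (9) says that $\bigotimes_{i\in\mathcal S}\mathcal H_i$ annihilates the polynomial $F(w_j\circ x)$.

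We claim that the polynomials in $\ker\mathcal H_i$ have a common nonzero root $\rho_i\in\mathbb C$. If the kernel is zero, take $\rho_i=1$. If row $i$ is monic, then $\ell_i$ is evaluation at $1$, and we again take $\rho_i=1$.

Otherwise, let $f_1,\dots,f_r$ be a basis of the kernel, and write its greatest common divisor as $f_0=\sum_tq_tf_t$. Reducing $q_2,\dots,q_r$ modulo $f_1$ and adjusting $q_1$, we may assume that $\deg q_t\le M$ for all $t$. Then $\ell_i(f_0)=0$. Since every $\lambda_{i,a}$ is nonzero, $f_0$ is not a monomial. It therefore has a nonzero root, which proves the claim.

Evaluation at $\rho_i$ vanishes on $\ker\mathcal H_i$, so it factors through $\mathcal H_i$. Taking tensor products gives $F(w_j\circ\rho)=0$ for every $j$ and every $F$ as above. The vector $\rho$ does not depend on $j$ or $F$.

If $w_j\circ\rho$ were not proportional to a column of $W'$, some product of $M$ linear forms would vanish on those columns but not on $w_j\circ\rho$. Hence each $w_j\circ\rho$ is a complex multiple of a column of $W'$.

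Since $W$ and $W'$ are real, $\rho_i/\rho_h$ is real whenever rows $i$ and $h$ share a column. By connectedness, it is real for all $i,h$. Put $D=\operatorname{diag}(\rho_i/\rho_{i_0})$, where $i_0$ is a monic row if one exists and is arbitrary otherwise. This $D$ has all the required properties. The base point was chosen with a witness admitting no such $D$, so we have a contradiction. ∎
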